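# Critical Moments of Age-Aware Stochastic Hybrid Systems: Characterization and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which moments of the Age of Information (**AoI**) can stay bounded in a Stochastic Hybrid System (**SHS**) whose transition rates are polynomials of the ages. The *critical order* of a system is the supremum of the orders of its bounded age moments. For systems with finitely many discrete states and rational data, we show that the possible critical orders are exactly the lower limits of computable sequences of nonnegative rationals. Each is attained with four ages that grow at unit rate and are reset only to zero, and with every transition rate constant or proportional to one age. Within this small class, no algorithm separates systems with all moments bounded from systems whose age diverges almost surely. Nor can an algorithm upper bound the average age, even if ergodicity and bounded moments are promised. In contrast, for a single age growing at unit rate, the critical order is infinite or algebraic, and it can be computed.

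## I. Introduction

The AoI is the time elapsed since the generation of the newest update held by a monitor. One of the main tools for evaluating it is the SHS method of Yates and Kaul [1], which Yates extended to higher moments [2]. With constant transition rates, the moments obey finite linear differential systems, so stability is a matter of linear algebra.

Maatouk, Assaad and Ephremides [3] allowed the rates to be polynomials of the ages. They established Lagrange stability, that is, boundedness of the age moments, for two families: systems with one discrete state and one age, and a CSMA network whose back-off rates are proportional to the ages. They proposed their analysis as a template for other systems. In both families *every* moment is bounded. This raises a question: in the model as a whole, at which orders can the moments stop being bounded, and can this order be found from the transition diagram?

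Several earlier results are related. DeVille et al. [4] exhibited polynomial SHSs, with flows other than aging, that have some finite and some infinite moments. Stability is undecidable for constrained random walks [5] and polynomial vector fields [6], and so is stationarity of signed ReLU Hawkes processes [7]. Closest to our setting, Bouyer et al. [8] proved that reachability is undecidable for SHSs with guards, and Finkel, Haddad and Ye [9] proved that decisiveness is undecidable for Petri nets with polynomial weights.

Those models offer thresholds, integer counters or freely designed flows. The systems constructed here have none of these. Their ages never pause, they have no guards, and every rate is a nondecreasing affine function of a single age. Our contributions, all for rational data and a specified initial state, are as follows.

- We characterize the critical orders as the lower limits of computable sequences of nonnegative rationals. Four ages and rates of the CSMA type in [3] realize all of them, with a number of discrete states that depends on the sequence. The statement is in the spirit of the Hochman–Meyerovitch characterization of entropies [10].
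- For these four-age systems, we show that boundedness of a given moment is $\Sigma^0_2$-complete and boundedness of all moments is $\Pi^0_3$-complete. No algorithm upper bounds the average age of all the stable ones.
- For one age growing at unit rate and any finite number of discrete states, we compute the critical order.

The main device is a *trial*, in which an auxiliary age turns the bias of a coin into the exponent of a power law. Linear rates can then imitate thresholds, with a precision that improves as the oldest age grows. A second use of the trial lets the system detect that its precision is running out and stop computing in time.

Section II gives the model and Section III the preliminaries. Sections IV and V treat one age and four ages. Section VI draws the consequences, and Section VII concludes. Longer proofs are in the appendices.

We write $\|\cdot\|$ for the maximum norm and $a^+=\max(a,0)$. Positive constants $c,C$ may change from line to line. They may depend on the system, but not on its ages.

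## II. Age-Aware SHSs

### A. General Settings

We use the model of [3]. The state is $(q,\boldsymbol x)\in\mathcal Q\times[0,\infty)^n$, with $\mathcal Q$ finite. Between transitions, $\dot{\boldsymbol x}=\boldsymbol b_q\in\{0,1\}^n$. Each of finitely many transitions has a source, a target, a polynomial rate that is nonnegative on $[0,\infty)^n$, and a reset map. This map is either a constant or multiplication by a binary matrix with row sums at most one. The initial state is part of the description. **All numerical data are rational.**

**Definition 1.** The system is *Lagrange stable in the $m$-th mean* if $\sup_{t\ge0}\mathbb E\|\boldsymbol x(t)\|^m<\infty$. Its *critical order* $m^*\in[0,\infty]$ is the supremum of all such $m>0$, with $\sup\emptyset=0$.

### B. Linear Age-Dependent SHSs

**Definition 2.** An SHS is *linear* if all ages always grow at unit rate, every rate has the form $a$ or $ax_i$ with $a>0$, and every reset sets some ages to zero and keeps the others.

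Rates such as $1+x_i$ are obtained from parallel transitions.

**Illustrative Example.** An idle sender with age $x$ starts an attempt at rate $1$. It abandons the attempt at rate $x$, or completes it at rate $a$ and resets $x$ to zero. Let $\beta(t)$ be the probability that an attempt is in progress $t$ time units after a reset, given no further reset. Then
$$\beta'=1-(t+1+a)\beta+a\beta^2 .$$
Since $0\le a\beta^2\le a\beta$, comparison gives $t\beta(t)\to1$. The time between resets therefore has tail $t^{-a+o(1)}$, and Lemma 2 below gives $m^*=(a-1)^+$. Increasing rates can thus produce heavy tails.

## III. Preliminaries to the Analysis

### A. Computability

**Lemma 1.** Given a system and rationals $m>0$ and $t\ge0$, one can compute $\mathbb E\|\boldsymbol x(t)\|^m$ to any precision. The same holds for $\mathbb E\min(\zeta,t)$, where $\zeta$ is the first firing time of a designated transition.

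*Proof.* On $[0,t]$ the ages have an explicit bound, and hence so does the total rate. The jumps are therefore a thinning of a Poisson process of known rate. The contribution of exactly $k$ Poisson points is a finite sum of integrals of computable continuous functions over a simplex. The contribution of more than $k$ points is at most an explicit multiple of a Poisson tail. ∎

The next proof is a standard argument about the arithmetical hierarchy of real numbers [11].

**Proposition 1.** Every critical order is the lower limit of a computable sequence of nonnegative rationals.

*Proof.* By right-continuity, rational times suffice in Definition 1. Consider the pairs $(m,B)$ in which $m>0$ is rational, $B$ is an integer exceeding the numerator and denominator of $m$, and $\mathbb E\|\boldsymbol x(t)\|^m>B$ for some rational $t$. By Lemma 1, we can enumerate them without repetition, at most one per step. At step $j$, output $m$ if a pair $(m,B)$ appears, and output $j$ otherwise.

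Every rational $m>m^*$ is output infinitely often. If $m'<m^*$, then the moments of orders $m\le m'$ have a common bound, so only finitely many pairs have $m\le m'$. The lower limit is therefore $m^*$. ∎

### B. Reset Times and Lagrange Stability

Suppose that an age $x$ grows at unit rate. Suppose also that at time zero, and at each reset of $x$, the whole system is in one of finitely many *entry states* $e$, each reached with positive probability. Successive entry states form a finite, possibly substochastic, Markov chain. Let $\zeta_e$ be the time from $e$ to the next reset, and put
$$\kappa_e=\sup\{\gamma>0:\mathbb E\zeta_e^\gamma<\infty\}.$$

**Lemma 2.** The critical order of $x$ is
$$\min\Big\{\min_{e\text{ transient}}\kappa_e,\ \min_{e\text{ recurrent}}(\kappa_e-1)^+\Big\}.$$

*Proof.* See Appendix A. ∎

## IV. Single Age Process

We use the Hukuhara–Turrittin theorem [12, Theorem 19.1] together with its algorithmic version [13]. If $M(x)$ is a matrix of rational polynomials, then $y'=yM(x)$ has a basis of solutions satisfying
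$$y_i(x)=e^{P_i(x^{1/d})}x^{\rho_i}\big(w_i(\log x)+o(1)\big),\qquad x\to+\infty. \tag{1}$$
Here $d$ is a positive integer, the $P_i$ are polynomials without constant term, and the $w_i$ are nonzero vector polynomials. The $\rho_i$ and the coefficients of the $P_i$ are algebraic and can be computed from $M$.

**Theorem 1.** If $n=1$ and the age always grows at unit rate, then $m^*$ is infinite or algebraic, and an algorithm finds it exactly.

*Proof.* Each transition keeps the age or sets it to a constant, so there are finitely many entry states. A transition with a nonzero polynomial rate can fire during any time interval. Hence the graph of the entry chain can be read from the transition diagram.

Fix $e=(q,x_0)$, and retain the discrete states reachable from $q$ without a reset. Their probabilities before the next reset form a row vector $\pi(x)$, which solves $\pi'=\pi M(x)$ for a polynomial subgenerator $M$. All entries of $\pi(x_0+1)$ are positive. The fundamental matrix $\Phi$ with $\Phi(x_0+1)=I$ is nonnegative for $x\ge x_0+1$. Thus $\Pr(\zeta_e>x-x_0)$ is within constant factors of $\|\Phi(x)\|$, and therefore of $\max_i\|y_i(x)\|$.

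This quantity is bounded, so each $\operatorname{Re}P_i$ either vanishes identically on the positive axis or tends to $-\infty$. By (1),
$$\kappa_e=\min\{-\operatorname{Re}\rho_i:\operatorname{Re}P_i\equiv0\},\qquad\min\emptyset=\infty .$$
If some $\kappa_e$ is zero, then $m^*=0$. Otherwise the entry chain is stochastic, its graph determines its recurrent states, and Lemma 2 gives $m^*$. ∎

## V. Four Age Processes

**Theorem 2.** There is an algorithm that converts a program for a sequence $(\kappa_j)_{j\ge1}$ of nonnegative rationals, without running it, into a linear SHS with four ages, all initially zero. With $\kappa=\liminf_j\kappa_j\in[0,\infty]$, this system has the following properties.

1. Its critical order is $(\kappa-1)^+$.
2. If $\kappa>1$, it returns to its initial state in finite mean time and its law converges in total variation. Its moments of order $m<\kappa-1$ converge.
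3. If $\kappa_j=0$ for all large $j$, then $x_1(t)/t\to1$ almost surely.

The rest of this section constructs the system.

### A. Environment Description

The age $x_1$ is reset only when all ages are, so $\|\boldsymbol x\|=x_1$. Put $T=1+x_1$ and $z=x_4$. Call the older of $x_2,x_3$ by the name $X$ and the younger by the name $Y$; the discrete state records which is which. Define
$$r=\frac{(X-Y)^2}{T},\qquad s=\frac{Y^2}{T},\qquad u=\frac{X^2}{X^2+T},\qquad w=\frac{Y}{X+Y}.$$

As in timed automata [14], a difference of clocks stores information. Over times of order $\sqrt T$, the *register* $r$ barely moves while $s$ increases. Resetting $X$ and exchanging the two names replaces $r$ by $s$. To perform the assignment $r\leftarrow f(r)$, we must therefore make this reset when $s$ is close to $f(r)$.

A *module* is a finite collection of discrete states with an entrance and exits. Modules are put in sequence by redirecting exits, and in parallel by taking products. Both operations preserve linearity. We write $\tau\ge1$ for the value of $T$ on entry, and $L=\log\tau$.

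A module has *order* $a\in(0,1)$ if its duration $\Delta$ satisfies
$$\Pr(\Delta>t)\le Ce^{-t^c}\qquad\text{for all }\tau\ge1\text{ and }t\ge\tau^a,$$
uniformly in the other ages.

**Lemma 3.** Run modules from a finite family of order $a$ in succession. Suppose each ends the succession with conditional probability at least $cT^{-b}$, where $T$ is taken at its start. Then the succession has every order $a'\in(a+b,1)$.

*Proof.* Let $t\ge\tau^{a'}$ and $M=\tau+t\le2t^{1/a'}$, and put $k=\lfloor t/M^a\rfloor$. If the duration exceeds $t$, one of two events occurs. Either one of the first $k$ modules starts by time $t$ and lasts longer than $M^a$, or all $k$ start by time $t$ and none ends the succession. Their probabilities total at most $Cke^{-M^{ac}}+e^{-ckM^{-b}}$. Since $a+b<a'$, this has the required form. ∎

### B. Timers, Coins and Trials

A **timer** resets $z$ and starts in state $0$. It moves $0\to1$ at rate $z$ and $1\to0$ at rate $T$. From state $1$ it *rings* at rate $z$. Let $D$ be its duration.

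**Lemma 4.** For all $\tau\ge1$ and $t\ge0$,
$$\Pr(D\le t)\le \frac{t^3}{3\tau},\qquad \Pr(D>t)\le Ce^{-ct\tau^{-1/3}}. \tag{2}$$
As $\tau\to\infty$, we have $\mathbb ED\sim\mu_+\tau^{1/3}$ and $\mathbb E(1+D)^{-1}\sim\mathbb E(2+D)^{-1}\sim\mu_-\tau^{-1/3}$, where
$$\mu_+=3^{-2/3}\Gamma(1/3),\qquad \mu_-=3^{-1/3}\Gamma(2/3).$$

*Proof.* See Appendix B. ∎

A **coin** is a module that resets nothing and outputs heads or tails. We require that, from each of its states and for all ages, its remaining duration have tail at most $Ce^{-ct}$. Its heads probability $p$ is a function of the ages at the start of the toss.

**Lemma 5.** Let $K\ge1$ be an integer. Let $F(u,w)$ be a rational polynomial whose coefficients have absolute values summing to at most $0.01$. One can construct:

1. an *$F$-coin*, with $|p-\frac12|\le0.005$ always, and $p=\frac12(1-F(u,w))+O(T^{-0.1})$ when $X\ge T^{0.3}$;
2. a *$K$-coin*, with $p\le0.01$ and $p=0.01\,u^K+O(T^{-0.1})$ always.

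*Proof.* See Appendix C. ∎

A **trial** with a given coin runs a timer in parallel with a second component, which starts in state $\mathsf a$. This component moves $\mathsf a\to\mathsf b$ at rate $1$ and $\mathsf b\to\mathsf a$ at rate $2+z$. From $\mathsf b$, it also starts a toss at rate $1$. After tails it returns to $\mathsf a$, and after heads it stays idle.

When the timer rings, any toss in progress is completed and the trial ends. The trial *passes* if no toss has shown heads. By (2), it has order $0.34$.

**Lemma 6.** Suppose that every toss begun within time $\tau^{0.34}$ of the start has $p\in[\alpha_1,\alpha_2]\subset[0,1]$. For large $\tau$, uniformly in $\alpha_1$ and $\alpha_2$,
$$c\tau^{-\alpha_2/3}\le\Pr(\text{pass})\le C\tau^{-\alpha_1/3},\qquad \Pr(\text{fail})\le C(\alpha_2L+\tau^{-1}).$$
If $p\le\alpha_2$ at all times, the lower bound holds for every $\tau\ge1$.

*Proof.* See Appendix D. ∎

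Thus a change of only $L^{-1/2}$ in the coin changes the passing probability by a factor of order $e^{\sqrt L/3}$.

### C. Instructions

Fix an even integer $v\ge2$ and an integer $K\ge1$. An **instruction** is specified by one or two nonnegative functions $f_i(r)$ such that each $f_i^v$ is a rational polynomial.

With $\omega=(1-u)(1-w)^2$, we have $r\omega=u(1-2w)^2$ and $s\omega=uw^2$. Hence, for a large integer $d$ and a small rational $\varepsilon>0$,
$$F_i=\varepsilon\,\omega^d\big(s^v-f_i(r)^v\big) \tag{3}$$
is a polynomial in $(u,w)$ allowed in Lemma 5. For $r,s\le9$ we have $X^2/T\le36$, and so $\omega\ge1/148$.

An instruction starts with $Y=0$ and has three parts.

- *Check.* Run one trial with the $K$-coin. If it passes, *abort*.
- *Wait.* Otherwise, run trials with the $F_i$-coins in turn until one passes. Its index $i$ is the *branch* taken.
- *Store.* Reset $X$ and exchange the names $X$ and $Y$.

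For all ages, a check aborts with probability at least $c\tau^{-1/300}$, and a waiting trial passes with probability at least $cT^{-0.505/3}$. By Lemma 3, an instruction has order $0.51$.

**Lemma 7.** Let an instruction start with $r\le2$ and $f:=\min_if_i(r)\le4$. Put $\eta=L^{-1/(2v)}$. For large $\tau$:

1. If $r^K\le L^{-3}$, it aborts with probability $1-O(L^{-2})$.
2. If $r^K\ge L^{-1/2}$, it aborts with probability $O(e^{-c\sqrt L})$.
3. Outside an event of probability $O(e^{-c\sqrt L})$, it either aborts, or ends within time $3\sqrt\tau$ with a new register within $3\eta$ of $f$ and a branch satisfying $f_i(r)\le f+3\eta$. This also holds if the check is omitted.

*Proof.* See Appendix E. ∎

### D. Rounds

Put $c_*=\mu_-^2/\mu_+=\Gamma(2/3)^2/\Gamma(1/3)$. From $\kappa_j$ one can compute a dyadic $p_j\in[0,1)$ such that
$$\Big|c_*\frac{p_j}{1-p_j}-\kappa_j\Big|\le\frac1j,\qquad\text{with }p_j=0\text{ if }\kappa_j=0. \tag{4}$$

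**The machine.** We use a deterministic counter machine [15] whose counters start at zero. A step reads the control state and which counters are zero. It changes each counter by at most one, and may emit a symbol. For $j=1,2,\dots$, our machine emits the binary digits of $p_j$, least significant first, followed by the symbol $*$. Let $k_j$ be the step at which the $j$-th $*$ is emitted. We arrange that
$$(\log k_{j+1})/k_j\to\infty. \tag{5}$$

To do so, insert an idle phase after each $*$, and increment an extra counter $\sigma$ at every step outside the idle phases. An idle phase replaces $\sigma$ by $2^{2^\sigma}$ through repeated doubling, in $O(2^{2^\sigma})$ steps. If $\sigma_j$ is the value of $\sigma$ at the $j$-th $*$, then $k_j\le C\sigma_j$ and $k_{j+1}\ge2^{2^{\sigma_j}}-\sigma_j$. This gives (5).

**The encoding.** Following Minsky [15], assign a distinct prime $\pi_i$ to each counter. Let $P=\prod_i\pi_i$, choose a prime $\pi_0>2P$, and put $A=\pi_0P$. If the counters hold $c_i$ before step $k\ge0$, their code is
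$$N_k=\pi_0^{k+1}\prod_{i\ge1}\pi_i^{c_i}.$$
The control state and $N_k\bmod P$ determine the step, and hence the ratio $a=N_{k+1}/N_k\in[2,A]$.

We store $N_k$ as $r=2^{-N_k}$. The following register program is modeled on the one-dimensional simulation of Kurganskyy and Potapov [16]. It keeps a copy of the code in the low-order digits while reading the high-order ones.

1. $r\leftarrow r+r^2$.
2. $r\leftarrow\min(2r,|2-r|)$. Repeat while the first branch is taken, and count these branches modulo $P$.
3. $r\leftarrow|1-r|$.
4. $r\leftarrow r^a$. Update the control state and emit the symbol, if there is one.

In exact arithmetic, line 2 doubles exactly $N_k$ times, reaching $1+2^{-N_k}$, and then returns $1-2^{-N_k}$. Since $N_k\ge5$, its two candidate values always differ by at least $0.4$. Line 3 restores $2^{-N_k}$, and line 4 produces $2^{-N_{k+1}}$. Every instruction of step $k$ starts with $r\in[2^{-N_k},1.04]$.

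All these functions are Lipschitz on $[0,2]$ with constant $\Lambda=A2^A$. Choose a rational $\delta$ and set the remaining parameters so that
$$v=2P,\qquad 0<\delta\le\frac1{8v\log_2\Lambda},\qquad K=\lceil4A/\delta\rceil. \tag{6}$$

**The round.** A round resets $X$ and $Y$, and performs $r\leftarrow2^{-N_0}$ without a check. It then runs the register program, step after step, until a check aborts.

The round also keeps a *draft bit* and an *output bit*, both initially $0$. An emitted digit overwrites the draft with probability $1/2$. This choice is made by splitting the relevant transitions into two of half the rate, so it does not affect the timing. The symbol $*$ copies the draft to the output and clears the draft. In a correct run, the output after the $j$-th $*$ is $1$ with probability exactly $p_j$.

On aborting, the round returns its output bit. Let $p(\tau)$ be the probability that this bit is $1$. By Lemma 3, a round has order $0.52$. This bound includes the runs in which errors occur.

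**Lemma 8.** The function $p(\tau)$ has the following properties.

1. $\liminf_{\tau\to\infty}p(\tau)\ge\liminf_jp_j$.
2. For large $j$, we have $p(\tau)=p_j+O(L^{-2})$ on an interval $[\tau_j,\tau_j']$, where $\tau_j\to\infty$ and $(\log\tau_j')/\tau_j\to\infty$.
3. If $p_j=0$ for all large $j$, then $p(\tau)=O(L^{-2})$.

*Proof.* See Appendix F. ∎

### E. Positive Recurrence and Lagrange Stability

A **tick** runs a timer and then exits with *success* at rate $1$ or *failure* at rate $z$. Given $D$, its success probability is
$$\int_0^\infty e^{-(1+D)t-t^2/2}\,dt\in\Big[\frac1{2+D},\frac1{1+D}\Big].$$
A tick therefore has order $0.34$, mean duration asymptotic to $\mu_+\tau^{1/3}$, and success probability asymptotic to $\mu_-\tau^{-1/3}$.

The complete system starts in a state $q_0$, which it leaves at rate $1$ for stage 1 of the following loop.

| Stage | Module | On success or output 1 | Otherwise |
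|---|---|---|---|
| 1 | tick | go to stage 2 | repeat stage 1 |
| 2 | round | go to stage 3 | go to stage 1 |
| 3 | tick | reset all ages and go to $q_0$ | go to stage 2 |

The loop is designed to reset $x_1$ at an effective rate close to $c_*\,p(T)/\big((1-p(T))T\big)$. The precise statement is as follows.

**Proposition 2.** Let $\zeta$ be the time of the first reset of $x_1$. Then $\mathbb E\zeta^\gamma<\infty$ for $0<\gamma<\kappa$, and $\mathbb E\zeta^\gamma=\infty$ for $\gamma>\kappa$. If $\kappa_j=0$ for all large $j$, then $\Pr(\zeta=\infty)>0$.

*Proof.* See Appendix G. ∎

*Proof of Theorem 2.* The construction uses only the text of the program, and the resulting system is linear. It regenerates at each reset of $x_1$. Lemma 2, with a single entry state, and Proposition 2 give part 1.

If $\kappa>1$, then $\mathbb E\zeta<\infty$. Moreover, $\zeta$ has a density, because the rates are bounded on bounded time intervals. A regenerative process whose cycle length has a density and a finite mean converges in total variation [17, Ch. VI, Corollary 1.4]. Part 1 supplies the uniform integrability needed for the moments. This proves part 2.

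In part 3, each cycle is infinite with a fixed positive probability. Almost surely, there are then only finitely many resets of $x_1$. ∎

## VI. Consequences for Stability and Solutions

### A. The Possible Critical Orders

**Theorem 3.** For $\theta\in[0,\infty]$, the following are equivalent.

1. $\theta$ is the critical order of a polynomial age-dependent SHS with rational data.
2. $\theta$ is the critical order of a linear SHS with four ages and rational data.
3. $\theta$ is the lower limit of a computable sequence of nonnegative rationals.

*Proof.* Clearly 2 implies 1, and Proposition 1 shows that 1 implies 3. Given 3, add one to each term and apply Theorem 2. ∎

### B. Deciding Stability

**Theorem 4.** The following hold for linear SHSs with four ages.

1. No algorithm separates the positive recurrent systems with $m^*=\infty$ from those in which $x_1(t)/t\to1$ almost surely.
2. For each fixed rational $m>0$, Lagrange stability in the $m$-th mean is $\Sigma^0_2$-complete.
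3. Lagrange stability in every mean is $\Pi^0_3$-complete.

*Proof.* For part 1, take a Turing machine. Set $\kappa_j=0$ if it halts within $j$ steps, and $\kappa_j=j$ otherwise. By Theorem 2, a separating algorithm would decide halting.

By Lemma 1, the statement "there is an integer $B$ such that $\mathbb E\|\boldsymbol x(t)\|^m\le B$ for all rational $t$" is $\Sigma^0_2$. Quantifying over integers $m$ gives a $\Pi^0_3$ statement.

For hardness, recall that finiteness of a computably enumerable set is $\Sigma^0_2$-complete [18]. Set $\kappa_j=0$ if a new element appears at step $j$, and $\kappa_j=j$ otherwise. Then $m^*=\infty$ if the set is finite, and $m^*=0$ if it is not.

It follows from the same completeness result that finiteness of all members of a uniformly enumerable family $W_0,W_1,\dots$ is $\Pi^0_3$-complete. Enumerate the family, at most one element per step. Set $\kappa_j=i$ if $W_i$ gains an element at step $j$, and $\kappa_j=j$ if no set does. Then $m^*=\infty$ exactly when every $W_i$ is finite. ∎

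In particular, the stable systems are not computably enumerable. Every sound family of finite, mechanically checkable stability certificates misses some stable linear system with four ages.

### C. Computing the Average Age

In [3], the average age is approximated by moment closure once stability has been established. The next result shows that no method can attach a guaranteed error bound to such an approximation for all stable systems.

**Theorem 5.** No algorithm returns a finite upper bound on $\overline\Delta=\lim_{t\to\infty}\mathbb Ex_1(t)$ for every linear four-age SHS that is positive recurrent, converges in total variation and has $m^*=\infty$. The algorithm may behave arbitrarily on other inputs.

*Proof.* Suppose such an algorithm exists. By Kleene's recursion theorem [18], a program for $(\kappa_j)$ can refer to the system $S$ that Theorem 2 builds from that same program.

Let the program simulate $j$ steps of the following procedure. First, run the algorithm on $S$. If it returns $B$, search for an integer $t$ with $\mathbb E\min(\zeta,t)>2B$, by dovetailing the approximations of Lemma 1. The program outputs $\kappa_j=0$ if this search is in progress after $j$ steps, and $\kappa_j=j$ otherwise.

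If the algorithm never returned, then $\kappa=\infty$, so $S$ would be an input on which it must return. Hence it returns some $B$. If the search never ended, Proposition 2 would give $\mathbb E\zeta=\infty$, so the search would succeed. Hence the search ends, $\kappa=\infty$, and $S$ is a valid input. By the renewal-reward formula,
$$\overline\Delta=\frac{\mathbb E\zeta^2}{2\,\mathbb E\zeta}\ge\frac{\mathbb E\zeta}2>B,$$
which is a contradiction. ∎

## VII. Conclusion

We have determined all critical orders of age-aware SHSs with rational data. One age growing at unit rate gives an algebraic or infinite order that can be computed. Four ages with linear rates already give every order that the full polynomial model allows. Any algorithmic test of stability, and any certified evaluation of the average age, must therefore rely on further structure, such as that of the families in [3]. We leave open the cases of two and three ages.

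## References

[1] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," arXiv:1608.08622.

[2] R. D. Yates, "The age of information in networks: Moments, distributions, and sampling," arXiv:1806.03487.

[3] A. Maatouk, M. Assaad and A. Ephremides, "Age-aware stochastic hybrid systems: Stability, solutions, and applications," arXiv:2109.03919.

[4] L. DeVille, S. Dhople, A. Domínguez-García and J. Zhang, "Stochastic hybrid systems in equilibrium: Moment closure, finite-time blowup, and exact solutions," arXiv:1411.6600.

[5] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

[6] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058.

[7] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766.

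[8] P. Bouyer, T. Brihaye, M. Randour, C. Rivière and P. Vandenhove, "Decisiveness of stochastic systems and its application to hybrid models," arXiv:2009.13152.

[9] A. Finkel, S. Haddad and L. Ye, "About decisiveness of dynamic probabilistic models," arXiv:2305.19564.

[10] M. Hochman and T. Meyerovitch, "A characterization of the entropies of multidimensional shifts of finite type," *Ann. of Math.*, vol. 171, 2010.

[11] X. Zheng and K. Weihrauch, "The arithmetical hierarchy of real numbers," *Math. Log. Quart.*, vol. 47, 2001.

[12] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*. Interscience, 1965.

[13] M. A. Barkatou, "An algorithm to compute the exponential part of a formal fundamental matrix solution of a linear differential system," *Appl. Algebra Engrg. Comm. Comput.*, vol. 8, 1997.

[14] R. Alur and D. L. Dill, "A theory of timed automata," *Theoret. Comput. Sci.*, vol. 126, 1994.

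[15] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] O. Kurganskyy and I. Potapov, "Computation in one-dimensional piecewise maps and planar pseudo-billiard systems," in *Unconventional Computation*, 2005.

[17] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[18] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[19] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

## Appendix A: Proof of Lemma 2

Let $x_e$ be the age in entry state $e$, and let $U_e$ be the mean measure of the times of entry into $e$. With $g_e(t)=(x_e+t)^m\Pr(\zeta_e>t)$,
$$\mathbb Ex(t)^m=\sum_e\int_{[0,t]}g_e(t-t')\,U_e(dt').$$
After each entry there is a positive probability of no transition for one time unit. Hence $U_e$ has uniformly bounded mass on unit intervals.

Suppose $e$ is transient, so that $U_e$ is finite. If $m<\kappa_e$, then $g_e$ is bounded, and so is the term of $e$. If $m>\kappa_e$, then $t^m\Pr(\zeta_e>t)$ is unbounded. So is the term of $e$, since it is at least $U_e[0,t_0]\,(t-t_0)^m\Pr(\zeta_e>t)$ for every $t_0<t$.

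Suppose $e$ is recurrent. If $m<\kappa_e-1$, then $\sum_k\sup_{[k,k+1]}g_e<\infty$, so the term of $e$ is bounded. If $m>(\kappa_e-1)^+$, then $\int_0^\infty g_e=\infty$, and there are two cases.

- If the return time to $e$ has finite mean, then $U_e[0,t]\ge ct$ for large $t$. The average of the term of $e$ over $[0,2t]$ is at least $\frac c2\int_0^tg_e$, which diverges.
- If the return time has infinite mean, note that the number of resets per return has finite mean. On the event that $e$ is visited, the strong law then gives $o(t)$ resets by time $t$. The fraction of time with $x$ below any fixed level tends to zero on this event. By Fatou's lemma, the time average of $\mathbb Ex^m$ diverges. ∎

## Appendix B: Proof of Lemma 4

At elapsed time $t$ we have $z=t$ and $T=\tau+t$. Let $P_0(t)$ and $P_1(t)$ be the probabilities of the two states, and let $S=P_0+P_1=\Pr(D>t)$. Then $S'=-tP_1$ and
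$$P_1(t)=\int_0^t y\,P_0(y)\exp\Big(-\int_y^t(\tau+2y')\,dy'\Big)dy\le\frac t\tau. \tag{7}$$
This gives the first bound in (2).

For the second bound, drive the timer by Poisson marks: forward marks of intensity $t$ and backward marks of intensity $\tau+t$. Two consecutive forward marks force a ring. Divide the time after $\tau^{1/3}$ into slots of length $1/\tau$. Each slot holds at least two marks with probability at least $1-2/e$. Given their positions, these marks are independently forward with probability at least $\tau^{-2/3}/3$. Each slot thus independently forces a ring with probability at least $c\tau^{-4/3}$, which proves the bound.

Now let $t=y\tau^{1/3}$ with $y$ bounded. By (7), $P_0=S+O(\tau^{-2/3})$ and $S'=O(\tau^{-1/3})$. For $t\ge1$, the exponential kernel in (7) has mass $(1+o(1))/\tau$ and is concentrated within $O(L/\tau)$ of $t$. Hence, uniformly,
$$P_1(t)=\tau^{-2/3}\big(yS(t)+o(1)\big),\qquad \frac{d}{dy}S(y\tau^{1/3})=-y^2S(y\tau^{1/3})+o(1).$$
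Therefore $D/\tau^{1/3}$ converges in law to a variable $R$ with $\Pr(R>y)=e^{-y^3/3}$. By (2), both $D/\tau^{1/3}$ and its reciprocal are uniformly integrable. Finally, $\mathbb ER=\mu_+$ and $\mathbb ER^{-1}=\mu_-$. ∎

## Appendix C: Proof of Lemma 5

We first build two basic coins. Each terminates at rate at least $1$ from every state. In estimating their outcomes, we may therefore freeze the rates after time $\log^2T$, at a cost of at most $e^{-\log^2T}$.

The *$w$-coin* outputs heads at rate $1+Y$ and tails at rate $1+X$. If $X\ge T^{0.3}$, its heads probability is $w+O(T^{-0.1})$.

The *$u$-coin* has two states. From the first, it outputs heads at rate $1+X$ or moves to the second at rate $T$. From the second, it outputs tails at rate $1$ or returns at rate $1+X$. With frozen ages, each passage through this loop outputs heads and tails in the ratio $(1+X)(2+X)/T$.

If $X\ge T^{0.4}$, the rates vary by factors $1+O(T^{-0.3})$. Conditionally on the past, the ratio in each passage is then $(1+O(T^{-0.3}))X^2/T$. Summing over the passages gives the same estimate for the overall odds. If $X<T^{0.4}$, both these odds and $u$ are $O(T^{-0.2})$. In either case the heads probability is $u+O(T^{-0.1})$.

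Since $|\dot u|\le2T^{-1/2}$ and $|\dot w|\le1/X$, a fixed sequence of $i$ tosses of the $u$-coin and $j$ tosses of the $w$-coin shows only heads with probability $u^iw^j+O(T^{-0.1})$. The condition $X\ge T^{0.3}$ is needed only if $j>0$.

The rest is an elementary Bernoulli factory [19], in which rational random choices are made by constant-rate transitions. Write $F=\sum c_{ij}u^iw^j$. Choose $(i,j)$ with probability $|c_{ij}|$ and perform the corresponding tosses. If all show heads, output tails when $c_{ij}>0$ and heads when $c_{ij}<0$. In all other cases, including when no pair is chosen, output a fair bit. This is the $F$-coin.

The $K$-coin outputs heads exactly when a choice of probability $0.01$ succeeds and $K$ tosses of the $u$-coin all show heads. ∎

## Appendix D: Proof of Lemma 6

During a trial, the ages are deterministic functions of the elapsed time. The two components are therefore independent. Let the second component run forever. Write $p(t)$ for the heads probability of a toss begun at time $t$, and $S(t)$ for the probability that no toss begun before $t$ shows heads. Then $\Pr(\text{pass})=\mathbb ES(D)$.

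Write $S=P_{\mathsf a}+P_{\mathsf b}+H$. Here $P_{\mathsf a}$ and $P_{\mathsf b}$ are the probabilities of the two states, and $H$ is the probability of being in a toss that will show tails. We have
$$S'=-pP_{\mathsf b},\qquad P_{\mathsf b}'=P_{\mathsf a}-(t+3)P_{\mathsf b}.$$
Consequently, $\beta=P_{\mathsf b}/S$ satisfies $\beta(0)=0$ and
$$S(t)=\exp\Big(-\int_0^tp\beta\Big),\qquad \beta'=\frac{P_{\mathsf a}}S-(t+3)\beta+p\beta^2. \tag{8}$$

From (8), $\beta'\le1-(t+2)\beta$. Comparison gives $\beta\le1/(1+t)$. It follows that $S(y)\le S(t)(1+t)/(1+y)$ for $y\le t$. The duration bound for coins now yields
$$\frac{H(t)}{S(t)}\le C\int_0^t\frac{1+t}{(1+y)^2}\,e^{-c(t-y)}dy\le\frac C{1+t}.$$
Substituting $P_{\mathsf a}/S=1-\beta-H/S$ in (8), we get
$$\beta'+(t+3)\beta\ge1-\frac{C}{1+t}.$$
Divide by $t+3$ and integrate. The integral of $\beta'/(t+3)$ is bounded, by integration by parts. Therefore
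$$\log(1+t)-C\le\int_0^t\beta\le\log(1+t).$$

Hence $(1+t)^{-\alpha_2}\le S(t)\le C(1+t)^{-\alpha_1}$ for $t\le\tau^{0.34}$. For $\alpha\in[0,1]$, Jensen's inequality gives
$$(1+\mathbb ED)^{-\alpha}\le\mathbb E(1+D)^{-\alpha}\le\big(\mathbb E(1+D)^{-1}\big)^\alpha .$$
The bounds on passing follow from Lemma 4, since $\Pr(D>\tau^{0.34})=O(\tau^{-1})$. The bound on failing follows from $1-(1+\mathbb ED)^{-\alpha_2}\le\alpha_2\log(1+\mathbb ED)$. If $p\le\alpha_2$ at all times, no truncation of $D$ is needed in the lower bound. ∎

## Appendix E: Proof of Lemma 7

At the start, $u=r/(1+r)$. During time $\tau^{0.34}$, $u$ changes by $O(\tau^{-0.16})$. The tosses of the check in this period thus have heads probability $0.01\,(r/(1+r))^K+O(\tau^{-0.1})$. Lemma 6 gives parts 1 and 2.

For part 3, consider the trials begun within time $3\sqrt\tau$. In this period $s\le9$ and $0\le\dot s\le6\tau^{-1/2}$, while $r$ changes by $O(\tau^{-1/2})$. By (2), each trial lasts longer than $\tau^{1/3}$ with conditional probability at least $2/3$. The expected number of trials begun in an interval of length $h$ is therefore at most
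$$\tfrac32\big(1+h\tau^{-1/3}\big). \tag{9}$$
By (2) and (9), outside an event of probability $O(\tau^{-1})$, all these trials last at most $\tau^{1/3}L^2$.

*No early pass.* Every waiting trial passes with probability at most $C\tau^{-0.165}$. By (9), the probability that one begun before time $\tau^{0.4}$ passes is $O(\tau^{-0.09})$.

For later trials, $X\ge\tau^{0.4}$. Over time $T^{0.34}$, both $u$ and $w$ change by $O(\tau^{-0.06})$. Lemmas 5 and 6 show that such a trial passes with probability within constant factors of
$$\tau^{-1/6+F_i/6}, \tag{10}$$
where $F_i$ is evaluated at its start. If $s\le f_i(r)-\eta$ at that moment, then $s^v-f_i(r)^v\le-\eta^v=-L^{-1/2}$. Hence $F_i\le-cL^{-1/2}$ by (3). By (9) and (10), the probability that any such trial passes is $O(e^{-c\sqrt L})$.

*No late pass.* The period during which $s\in[f+\eta,f+2\eta]$ lasts at least $\eta\sqrt\tau/6$. If no trial passes and the duration bound above holds, at least $c\eta\tau^{1/6}L^{-2}$ trials of a minimizing index $i$ begin in this period. Each has $F_i\ge cL^{-1/2}$, and so passes with conditional probability at least $c\tau^{-1/6}e^{c\sqrt L}$. The probability that this many all fail is at most
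$$\exp\big(-c\eta L^{-2}e^{c\sqrt L}\big)=O(e^{-c\sqrt L}).$$

Outside these events, the passing trial starts with $f_i(r)-\eta<s\le f+2\eta$, where $i$ is its index. During that trial, $s$ increases by $O(\tau^{-1/6}L^2)\le\eta$. Its final value is the new register. Since this value is below $5$, the elapsed time is less than $3\sqrt\tau$. ∎

## Appendix F: Proof of Lemma 8

Put $\ell=\log_2L$, and let $k^+$ be the last step with $N_{k^+}\le\delta\ell$. Then $N_{k^+}>\delta\ell/A$. Step $k$ uses $N_k+4\le2N_k$ instructions. Because $N_{k+1}\ge2N_k$, fewer than $2N_{k^+}\le2\delta\ell$ instructions precede step $k^+$.

Apply Lemma 7(3) inductively to these instructions. Outside an event of probability $O(\ell e^{-c\sqrt L})$, the following hold until the round aborts or reaches step $k^+$. We have $T\le2\tau$, every branch is correct, and the register error $e_i$ after $i$ instructions satisfies $e_{i+1}\le\Lambda e_i+3\eta$, with $e_0=0$. By (6),
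$$e_i\le3\eta\Lambda^{2\delta\ell}\le3L^{-1/(4v)}. \tag{11}$$
This bound tends to zero. It therefore preserves both the hypotheses of Lemma 7 and the gap between the branches, which closes the induction.

At the start of step $k^+$, the register is at most $L^{-\delta/A}+3L^{-1/(4v)}\le4L^{-\delta/A}$. Hence $r^K\le4^KL^{-4}$. By Lemma 7(1), the first check of this step aborts with probability $1-O(L^{-2})$.

Put $\delta'=1/(3K)$, which is smaller than both $\delta/A$ and $1/(4v)$. In a step with $N_k\le\delta'\ell$, (11) shows that every instruction starts with $r\ge L^{-\delta'}/2$. Hence $r^K\ge2^{-K}L^{-1/3}$. By Lemma 7(2), the probability of an abort in any such step is $O(\ell e^{-c\sqrt L})$.

Thus, with probability $1-O(L^{-2})$, the round takes only correct branches, completes every step with $N_k\le\delta'\ell$, and completes no step with $N_k>\delta\ell$. The random overwritings of the draft bit are independent of the branches and of the abort. Up to $O(L^{-2})$, $p(\tau)$ is therefore a mixture of those $p_j$ for which
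$$N_{k_j}\le\delta\ell\qquad\text{and}\qquad N_{k_{j+1}}>\delta'\ell .$$
These indices tend to infinity with $\tau$, which proves parts 1 and 3.

If $N_{k_j}/\delta'\le\ell\le N_{k_{j+1}}/\delta-1$, then $j$ is the only such index. So we may take
$$\log\tau_j=2^{N_{k_j}/\delta'},\qquad \log\tau_j'=2^{N_{k_{j+1}}/\delta-1}.$$
Since $2^k\le N_k\le A^{k+1}$, (5) gives $N_{k_{j+1}}/\log\tau_j\to\infty$. Hence $(\log\tau_j')/\tau_j\to\infty$. ∎

## Appendix G: Proof of Proposition 2

Let $(i_k,T_k)$, $0\le k<\nu$, be the successive stages of the first cycle and the values of $T$ at their starts. If $\nu<\infty$, put $T_\nu=1+\zeta$. If $\nu=\infty$, then $T_k\to\infty$, because the rates are bounded on bounded time intervals.

For $\gamma>0$, $h_1=0$ and $h_2,h_3>0$, define
$$V(i,T)=T^\gamma\big(1-h_iT^{-1/3}\big).$$
Put $V_k=V(i_k,T_k)$ for $k<\nu$, and $V_\nu=0$. The function $V$ is bounded below and is at most $T^\gamma$.

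Ticks have order $0.34$ and rounds have order $0.52$. Starting from $T=\tau$, the expected increase of $T^\gamma$ is therefore $(\gamma\mu_++o(1))\tau^{\gamma-2/3}$ over a tick, and $O(\tau^{\gamma-0.48})$ over a round. Using the success probability of a tick, the expected increments of $V$ are
$$\begin{aligned}
\text{stage 1:}\quad&\tau^{\gamma-2/3}\big(\gamma\mu_+-\mu_-h_2+o(1)\big),\\
\text{stage 2:}\quad&\tau^{\gamma-1/3}\big(h_2-p(\tau)h_3+o(1)\big),\\
\text{stage 3:}\quad&\tau^{\gamma-1/3}\big(h_3-h_2-\mu_-+o(1)\big).
\end{aligned}\tag{12}$$

**Finite moments.** Let $0<\gamma<\kappa$. Choose $\bar p\in(0,1)$ with $\gamma<c_*\bar p/(1-\bar p)<\kappa$. By (4) and Lemma 8(1), $p(\tau)\ge\bar p$ for large $\tau$. Since $c_*=\mu_-^2/\mu_+$, we can choose
$$\frac{\gamma\mu_+}{\mu_-}<h_2<\frac{\mu_-\bar p}{1-\bar p},\qquad \frac{h_2}{\bar p}<h_3<h_2+\mu_- .$$
For large $\tau$, all three brackets in (12) are then at most a negative constant. Hence, for some $\tau_0$, on $\{k<\nu\}$,
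$$\mathbb E[V_{k+1}-V_k\mid i_k,T_k]\le-c\,\mathbb E[T_{k+1}^\gamma-T_k^\gamma\mid i_k,T_k]+C\,\mathbf 1\{T_k\le\tau_0\}.$$
The expected number of stages begun with $T\le\tau_0$ is finite, and $T_0$ has all moments. Summing over $k$, and using the lower bound on $V$, gives $\sup_k\mathbb ET_{k\wedge\nu}^\gamma<\infty$. By monotone convergence, $\mathbb E(1+\zeta)^\gamma<\infty$.

**Infinite moments.** Suppose $\gamma'>\kappa$ and $\mathbb E\zeta^{\gamma'}<\infty$. Choose $\gamma$ and $\bar p$ with $\kappa<c_*\bar p/(1-\bar p)<\gamma<\gamma'$. By (4) and Lemma 8(2), $p(\tau)\le\bar p$ on $[\tau_j,\tau_j']$ for infinitely many $j$. Choose
$$\frac{\mu_-\bar p}{1-\bar p}<h_2<\frac{\gamma\mu_+}{\mu_-},\qquad h_2+\mu_-<h_3<\frac{h_2}{\bar p}.$$
For large such $j$, all the increments in (12) are positive on $[\tau_j,\tau_j']$.

Let $E_j$ be the event that the system stays in $q_0$ until $T_0\in[\tau_j,\tau_j+1]$. It has probability at least $ce^{-\tau_j}$. Given $E_j$, the sequence $V_k$ is a submartingale until the first index $\nu'$ at which $T_k>\tau_j'$ or $k=\nu$. Its absolute value is at most $C+(1+\zeta)^\gamma$, which is integrable. Optional stopping and $V_\nu=0$ give
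$$1\le\mathbb E[V_0\mid E_j]\le\mathbb E[V_{\nu'}\mid E_j]\le\mathbb E\big[(1+\zeta)^\gamma\mathbf 1\{1+\zeta>\tau_j'\}\mid E_j\big].$$
It follows that
$$\mathbb E(1+\zeta)^{\gamma'}\ge ce^{-\tau_j}(\tau_j')^{\gamma'-\gamma}.$$
The right side diverges by Lemma 8(2), which is a contradiction.

**Transience.** Suppose $\kappa_j=0$ for all large $j$. By Lemma 8(3), $p(\tau)\le C_0(\log\tau)^{-2}$ for large $\tau$. Define
$$\begin{aligned}
W(1,T)&=(\log T)^{-1/2},\\
W(2,T)&=(\log T)^{-1/2}+2\mu_-C_0T^{-1/3}(\log T)^{-2},\\
W(3,T)&=(\log T)^{-1/2}+2\mu_-T^{-1/3},
\end{aligned}$$
and give $W$ the value $1$ at the end of the cycle. All three functions decrease in $T$. For large $\tau$, the expected increments of $W$ are at most
$$\begin{aligned}
\text{stage 1:}\quad&\tau^{-2/3}\big(-(\mu_+/2+o(1))L^{-3/2}+O(L^{-2})\big),\\
\text{stage 2:}\quad&2\mu_-\tau^{-1/3}\big(p(\tau)-C_0L^{-2}\big),\\
\text{stage 3:}\quad&\tau^{-1/3}\big(-\mu_-+o(1)\big).
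\end{aligned}$$
None of these is positive. On the positive-probability event that $T_0$ is large, $W$ is therefore a nonnegative supermartingale. Thus
$$\Pr(\zeta<\infty\mid T_0)\le(\log T_0)^{-1/2}<1$$
on that event, and $\Pr(\zeta=\infty)>0$. ∎
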